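# The number of ordered regions in location problems with polyhedral gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Weber problems are solved by dividing the plane into regions on which the weighted distances to the $M$ existing facilities keep their order. For a polyhedral gauge with $G$ extreme points, the known bound on the number of these regions is $O(M^4G^2)$.

We prove the bound $O(M^4G\min\{G,\kappa\})$, where $\kappa$ is the skewness of the gauge, and the bound $O(M^4G)$ for equal weights and any skewness. In particular, $O(M^4G)$ holds for every block norm with arbitrary weights. For $4\le G\le 2^{M/8}$ both bounds are attained in the worst case, up to a constant factor. We also derive an exact algorithm for the non-convex single facility problem. In a fixed dimension $n\ge3$, for norms with at most $G$ facets and $8n\le G\le2^{M/(4n)}$, the worst-case number of orderings is $\Theta(M^{2n}G^n)$.

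**Key words:** Location theory, ordered median problem, polyhedral gauges, bisectors, skewness

## 1 Introduction

The ordered Weber problem, also called the ordered median problem, contains the median, center and centdian problems and many non-convex ones. The book of Nickel and Puerto [11] gives an account of the field. The geometrical solution methods for this model rest on a subdivision of the plane by bisectors, and their cost depends on the size of that subdivision. In this paper we determine this size in the worst case.

Let $B\subset\mathbb R^2$ be a convex polygon with $G$ extreme points and the origin in its interior, and let $\gamma$ be its gauge. The existing facilities $a_1,\dots,a_M$ have weights $w_1,\dots,w_M>0$. (A facility of weight zero can be discarded.) Put

$$f_i(x)=w_i\gamma(x-a_i),\qquad h_{ij}=f_i-f_j .$$

Given $\lambda_1,\dots,\lambda_M\ge0$, the problem $1/\mathbb R^2/\bullet/\gamma_B/\Sigma_{ord}$ is

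$$\min_{x\in\mathbb R^2}F(x)=\sum_{i=1}^M\lambda_if_{(i)}(x),\tag{1}$$

where $f_{(1)}(x)\le\dots\le f_{(M)}(x)$ are the sorted values. The *bisector* of $a_i$ and $a_j$ is the zero set of $h_{ij}$. The *ordered region* of a permutation $\sigma$ is

$$O_\sigma=\{x: f_{\sigma_1}(x)\le\dots\le f_{\sigma_M}(x)\}.$$

Rodríguez-Chía, Nickel, Puerto and Fernández [15, Theorem 2.1] bound the number of regions by $O(M^4G^2)$. Their argument allows each of the $O(G)$ linear parts of one bisector to meet each part of another. They consider the bound rather tight, but give no lower bound involving $G$.

If all $f_i$ agree at some point, then all $M!$ sets $O_\sigma$ contain it, so we must say what is counted. The *ranking* at $x$ is the vector of signs of the numbers $h_{ij}(x)$. A *cell* is a connected component of the set of points having a given ranking. We call $O_\sigma$ *proper* if all its inequalities are strict at some point. Every cell lies in an ordered region, and

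$$\#\{\text{proper ordered regions}\}\le\#\{\text{rankings}\}\le\#\{\text{cells}\}.$$

In the plane we prove upper bounds for the largest of these numbers, with no general position assumption, and lower bounds for the smallest.

The answer depends on the *skewness* of the gauge (see Plastria [13] and Comăneci and Plastria [3]),

$$\kappa=\max_{x\ne0}\frac{\gamma(-x)}{\gamma(x)},$$

which equals $1$ exactly for norms. Theorems 2.1 and 3.1 give the following worst-case orders for all three numbers.

| Unit ball with at most $G$ extreme points | Equal weights | Arbitrary weights |
|---|---|---|
| Block norms | $\Theta(M^4G)$ | $\Theta(M^4G)$ |
| Gauges of skewness at most $\kappa$ | $\Theta(M^4G)$ | $\Theta(M^4G\min\{G,\kappa\})$ |

The upper bounds hold for all $M$ and $G$, and the lower bounds for $4\le G\le2^{M/8}$. All constants are absolute. Thus a factor $G$ can be removed from the bound of [15] for all norms and for all unweighted problems. That bound is attained only when the weights are unequal and the skewness is at least of order $G$.

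We know of no earlier improvement of the bound of [15]. For a fixed norm and unit weights, the dependence on $M$ has been studied in voting theory. Good and Tideman [7] found the exact maximum for the Euclidean norm, which is $\Theta(M^{2n})$ in $\mathbb R^n$. Escoffier, Spanjaard and Tydrichová [6] obtained $\Theta(M^4)$ for the rectilinear plane. The structure of polyhedral bisectors is studied in [4, 8]. In general position, two unweighted planar bisectors with a common facility meet at most once [1]. Our count is governed by bisectors of disjoint pairs, which can meet many times.

The paper is organized as follows. Section 2 contains the upper bounds and Section 3 the matching instances. Section 4 gives the algorithm for Problem (1). Section 5 treats higher dimensions and closes with some open questions.

## 2 Geometrical properties

We have $\gamma(v)=\max_u\langle u,v\rangle$, where $u$ runs over the extreme points of the polar set $B^o$. A maximizing $u$ is called *active* at $v$. Let $\Gamma_1,\dots,\Gamma_G$ be the cones spanned by the sides of $B$. The translated cones $a_i+\Gamma_g$ are bounded by the $G$ *fundamental halflines* of $a_i$.

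Bisectors may have interior points. We therefore work first with nearby level sets, which are curves.

**Definition 2.1.** *A **piece** of $h=h_{ij}$ is a set $(a_i+\Gamma_g)\cap(a_j+\Gamma_{g'})$ with non-empty interior. A number $t$ is **regular** if $h\neq t$ at every vertex of every piece. In this case $Z=\{h=t\}$ is a **regular level**, and its non-empty intersections with the pieces are its **links**.*

The pieces form a face-to-face subdivision of the plane into convex polygons containing no line, and $h$ is affine on each of them. A link is a segment or a halfline whose relative interior lies in the interior of its piece. A *crossing* of two non-parallel segments or halflines is a point in the relative interior of both. A crossing of two regular levels is a crossing of a link of one with a link of the other.

**Lemma 2.1.** *A regular level has at most $8G$ links.*

*Proof:* This is the argument of [15, Proposition 2.2]. Every link has an endpoint on one of the $2G$ fundamental halflines of $a_i$ and $a_j$. On such a halfline $h$ is convex or concave, and by regularity it does not equal $t$ on an interval. Hence it takes the value $t$ at most twice there. Each of these at most $4G$ points lies in at most two pieces. □

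### 2.1 Arbitrary weights

In this subsection lengths and balls refer to the norm $\|x\|=\max\{\gamma(x),\gamma(-x)\}$. It satisfies

$$\|x\|\le\kappa\gamma(x),\qquad|\gamma(x)-\gamma(y)|\le\|x-y\|.$$

We use two classical facts.

* **(F1)** The boundaries of a planar convex body and of a different positive homothet or translate of it intersect in the union of two segments, each of which may be a point or empty [9, Proposition 21].
* **(F2)** In a normed plane the perimeter of convex sets is monotone under inclusion, and a ball of radius $\rho$ has perimeter at most $8\rho$ [16, Chapter 4].

**Lemma 2.2.** *The part of a regular level $Z$ inside a ball $D$ of radius $\rho$ has length at most $28\kappa\rho$.*

*Proof:* We may assume that $w_i\ge w_j$ and $a_i=0$. The origin is a vertex of a piece, so it is not on $Z$. Write the points of $Z$ as $x=rp$ with $r=\gamma(x)$ and $p\in bd(B)$. Along a link, $r$ is affine and $p$ moves monotonically on one side of $B$, and each of them is constant or injective. Disregard the finitely many values that $r$ or $p$ takes on a whole link. Every other value is taken finitely often on $Z$.

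Along the ray from $0$ through $p$, the function $f_i$ grows at rate $w_i$, and $f_j$ grows at rate at most $w_j$ by subadditivity. So $h$ is non-decreasing on the ray, which therefore meets $Z$ in a connected set. Hence each remaining value of $p$ is taken at most once.

The points of $Z$ with a given $r$ are the common solutions of $\gamma(x)=r$ and $\gamma(x-a_j)=(w_ir-t)/w_j$. By (F1), each remaining value of $r$ is taken at most twice.

Let $R=\max_D\gamma$. Along the links inside $D$ we have

$$\|dx\|\le\|p\|\,|dr|+r\|dp\|\le\kappa\,|dr|+\|d(Rp)\|.$$

On $D$ the value of $r$ ranges over an interval of length at most $2\rho$. The first term therefore contributes at most $4\kappa\rho$.

For the second term, note that $\|Rp-x\|=(R-r)\|p\|\le2\kappa\rho$. So $Rp$ lies in the ball $D'$ of radius $3\kappa\rho$ concentric with $D$. It also lies on $bd(RB)$, and hence on the boundary of the convex set $RB\cap D'$. Apart from finitely many points, this boundary is covered at most once. By (F2) the second term contributes at most $24\kappa\rho$. □

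In the terminology of Driemel, Har-Peled and Wenk [5], regular levels are $O(\kappa)$-packed. The next proof is the standard argument that packed curves have low density, see [5].

**Proposition 2.1.** *Two regular levels have at most $\min\{64G^2,\,672\kappa G\}$ crossings.*

*Proof:* The first bound follows from Lemma 2.1. For the second, shorten the unbounded links to segments without losing a crossing. Charge each crossing to the shorter of its two links, breaking ties arbitrarily.

Let $e$ be a link of length $\ell$. Each crossing charged to $e$ lies on a different link of the other level. That link contains a segment of length $\ell$ through the crossing, and this segment lies in the ball of radius $3\ell/2$ about the midpoint of $e$. By Lemma 2.2, $e$ is charged at most $42\kappa$ times. There are at most $16G$ links in all. □

### 2.2 Equal weights

Now let all weights be $1$. To remove $\kappa$ from the bound we use a local form of the double cone property of bisectors (see [9, Proposition 17]). Put

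$$K_{ij}(x)=\{\alpha(x-a_i)-\beta(x-a_j):\alpha,\beta\ge0\},$$

so that $K_{ji}(x)=-K_{ij}(x)$.

**Lemma 2.3.** *Let $a_i\ne a_j$, and let $[x,y]$, $x\neq y$, be a segment that avoids the line through $a_i$ and $a_j$. If $y-x\in K_{ij}(x)$, then $h_{ij}$ is non-decreasing from $x$ to $y$. If, in addition, the active vectors at $x-a_i$ and $x-a_j$ are unique and different, then $h_{ij}(y)>h_{ij}(x)$.*

*Proof:* Let $d=y-x$. For $z\in[x,y]$ put $v=z-a_i$ and $v'=z-a_j$. Then $d=\alpha v-\beta v'$ with

$$\alpha=\frac{\det(d,v')}{\det(v,v')},\qquad\beta=\frac{\det(d,v)}{\det(v,v')}.\tag{2}$$

The numerators do not depend on $z$ and the denominator does not vanish. So $\alpha,\beta\ge0$ on the whole segment. Let $u$ and $u'$ be active at $v$ and $v'$. Except at finitely many points, the derivative of $h_{ij}$ along the segment is

$$\langle u-u',d\rangle=\alpha\big(\gamma(v)-\langle u',v\rangle\big)+\beta\big(\gamma(v')-\langle u,v'\rangle\big)\ge0 .$$

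Under the additional assumption both brackets are positive near $x$. □

**Proposition 2.2.** *For equal weights, two regular levels have at most $352G$ crossings.*

*Proof:* Denote the levels by $Z=\{h_{12}=t\}$ and $Z'=\{h_{34}=t'\}$, where some of the points $a_1,\dots,a_4$ may coincide. Near a crossing, $f_1,\dots,f_4$ are affine and the gradients of $h_{12}$ and $h_{34}$ are independent. Crossings therefore survive small independent changes of the four points and of $t,t'$.

Moving first the points and then $(t,t')$, we may assume that the points are distinct, that the levels are regular, and that none of the crossings we are counting lies on a line through two of the points. These at most six lines cut the plane into at most $22$ open convex sets. We show that each such set $C$ contains at most $16G$ crossings.

We may suppose that $C$ contains two crossings $x\ne y$. Choose linear coordinates with $d=y-x=(1,0)$. Let $v_m=x-a_m$, and let $u_m$ be the unique active vector at $v_m$. The vectors $u_1-u_2$ and $u_3-u_4$ are independent.

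Since $h_{12}(x)=h_{12}(y)$, Lemma 2.3 shows that $d\notin K_{12}(x)\cup K_{21}(x)$. Hence $d=\alpha v_1+\beta v_2$ with $\alpha\beta>0$, and the second coordinates of $v_1$ and $v_2$ are non-zero and of opposite sign. The same holds for $v_3$ and $v_4$. After renumbering within the pairs, $v_1,v_2,v_3,v_4$ are positive multiples of

$$(c_1,1),\qquad-(c_2,1),\qquad(c_3,1),\qquad-(c_4,1).$$

The numbers $c_m$ are distinct because $x$ is on none of the six lines.

Suppose that $c_1>c_3$ and $c_2>c_4$. Then $d\in K_{13}(x)\cap K_{42}(x)$. The function $h_{13}+h_{42}=h_{12}-h_{34}$ has the same value at $x$ and $y$, so Lemma 2.3 forces $u_1=u_3$ and $u_2=u_4$. This contradicts independence. By symmetry we cannot have $c_1<c_3$ and $c_2<c_4$ either.

Thus $(c_1-c_3)(c_2-c_4)<0$, and the interval with ends $c_1,c_2$ meets the interval with ends $c_3,c_4$. Exchanging the two pairs if necessary, we find $m\in\{1,2\}$ with $c_m$ between $c_3$ and $c_4$. This means that $x-a_m$ belongs to $K_{34}(x)$ or to $K_{43}(x)$.

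By (2), this membership depends only on the signs of the determinants $\det(x-a_k,x-a_l)$, and these signs are constant on $C$. So the same membership holds at every point of $C$. Also, $z-a_1\in K_{12}(z)$ and $z-a_2\in K_{21}(z)$ for all $z$. By Lemma 2.3, *both $h_{12}$ and $h_{34}$ are monotone on the part in $C$ of every ray from $a_m$.* Each such ray therefore meets $Z\cap C$ and $Z'\cap C$ in connected sets.

It follows that a link collinear with $a_m$ carries at most one crossing in $C$. To any other link assign the open interval of directions of the rays from $a_m$ that meet its relative interior in $C$. The intervals of the links of $Z$ are pairwise disjoint, and so are those of $Z'$. A crossing of two such links gives a pair of intersecting intervals. Two families of $k$ and $k'$ disjoint intervals have at most $k+k'$ intersecting pairs. Hence the number of crossings in $C$ is at most the total number of links, which is at most $16G$. □

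### 2.3 The number of cells

From now on let

$$\kappa^*=\begin{cases}1&\text{if all weights are equal,}\\ \min\{G,\kappa\}&\text{otherwise.}\end{cases}$$

Consider the pieces $P$ on which $h_{ij}$ vanishes somewhere but not identically. The sets $P\cap\{h_{ij}=0\}$ are points, segments or halflines, and their union is the boundary of the bisector. We call the segments and halflines the *edges* of the bisector. Their endpoints, together with the single points, are its *nodes*. Different edges of one bisector have disjoint relative interiors.

**Proposition 2.3.** *A bisector has at most $16G$ edges and $32G$ nodes. The edges of two bisectors have $O(G\kappa^*)$ crossings.*

*Proof:* For small $\varepsilon>0$ the values $\pm\varepsilon$ are regular, and every piece $P$ as above contains a link of $\{h_{ij}=\varepsilon\}$ or of $\{h_{ij}=-\varepsilon\}$. Lemma 2.1 gives the first claim.

Let $z$ be a crossing of edges obtained from a piece $P$ of $h_{ij}$ and a piece $P'$ of $h_{kl}$. Let $A$ and $A'$ be the affine functions representing $h_{ij}$ on $P$ and $h_{kl}$ on $P'$. Near $z$, the interior of $P$ contains at least one of the two open halfplanes bounded by $\{A=0\}$, and likewise for $P'$ and $A'$. For suitable signs, the solution of $A=\pm\varepsilon$, $A'=\pm\varepsilon$ is therefore interior to both pieces. It is a crossing of two regular levels at distance $O(\varepsilon)$ from $z$.

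For small $\varepsilon$, different points $z$ give different crossings. There are four choices of signs, so Propositions 2.1 and 2.2 give the second claim. □

**Theorem 2.1.** *For any planar polyhedral gauge with $G$ extreme points and skewness $\kappa$, and any $M$ weighted facilities, the number of cells is*

$$O\big(M^4G\min\{G,\kappa\}\big).$$

*If the gauge is a norm, or if all weights are equal, the number of cells is $O(M^4G)$.*

*Proof:* By Proposition 2.3, the $\binom M2$ bisectors have $O(M^2G)$ edges and nodes and $O(M^4G\kappa^*)$ crossings. Subdivide the edges at all nodes and crossings and identify overlapping parts. The result is a plane graph with $O(M^4G\kappa^*)$ vertices and $O(M^2G)$ unbounded edges. By Euler's formula it has $O(M^4G\kappa^*)$ edges and faces.

Each vertex, open edge and face is a connected set that either lies in the boundary of a given bisector or avoids it. So every $h_{ij}$ has constant sign on it. Each cell is therefore a union of such sets. □

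## 3 Worst-case instances

We first build instances in which two bisectors cross many times. Next we replace their facilities by clusters, which turns each crossing into a grid. Different grids could repeat the same orders, so we add $O(\log G)$ further facilities, called *markers*, that tell the crossings apart. The following lemma is stated in $\mathbb R^n$ for use in Section 5.

**Lemma 3.1.** *Consider an instance in $\mathbb R^n$ with $n$ main pairs $(a_{2r-1},a_{2r})$, $r=1,\dots,n$, and $\mu$ markers. Let $X$ be a finite set with the following properties.*

1. *Near each $z\in X$ the functions $f_1,\dots,f_{2n}$ are affine. The $n$ functions $h_{2r-1,2r}$ vanish at $z$ and have independent gradients there.*
2. *For different $z,z'\in X$ there are markers $a_i,a_j$ with $h_{ij}(z)h_{ij}(z')<0$.*

*If $m\geq1$ and $M\ge2nm+\mu$, there is an instance with $M$ facilities, the same gauge and the same weight values that has at least $|X|\,m^{2n}$ proper ordered regions.*

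*Proof:* Let $g_i(z)\neq0$ be the gradient of $f_i$ at $z$, for $i\le 2n$. Choose a vector $v$ orthogonal to none of these gradients. Then choose $\theta$ so that, for each $r$ and $z$, the $m^2$ numbers

$$t_{kl}=k\langle g_{2r-1}(z),v\rangle-\theta l\langle g_{2r}(z),v\rangle,\qquad1\le k,l\le m,$$

are distinct. Only finitely many $\theta$ are excluded.

Replace $a_{2r-1}$ by the $m$ points $a_{2r-1}+\varepsilon kv$ and $a_{2r}$ by the $m$ points $a_{2r}+\varepsilon\theta lv$, keeping the weights. For small $\varepsilon$, the bisector of the $k$-th and the $l$-th copy is given near $z$ by $h_{2r-1,2r}=\varepsilon t_{kl}$. These hyperplanes form a grid with $(m^2+1)^n$ open boxes, counting the outer ones. Choose a point in each box, within distance $O(\varepsilon)$ of $z$.

Any two chosen points put some pair of facilities in strictly opposite orders. This is a pair of copies if they belong to the same $z$, and a pair of markers otherwise. Add facilities until there are $M$. Finally, move the facilities slightly so that no ties occur at the chosen points. These points then lie in different proper ordered regions. □

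For the rest of this section, $G\ge4$ and $N=2^L$ is the largest power of two with $2N+2\le G$. Then $N\ge G/8$.

### 3.1 Block norms with unit weights

Let $T$ be the set of $\tau\in\frac12+\mathbb Z$ with $|\tau|\le N+1$, and let $S=T\cap(\frac12+2\mathbb Z)$. Then $|S|=N+1$, and $T$ is the disjoint union of $S$ and $-S$. Define

$$\omega(s)=\operatorname{dist}(s,-S)^2-\operatorname{dist}(s,S)^2 .$$

If $i$ is an integer with $|i|\le N$ and $|s-i|\le\frac12$, then $i\pm(-1)^i/2$ is a nearest point of $\pm S$ to $s$. Hence

$$\omega(s)=2(-1)^i(s-i).\tag{3}$$

In particular, for integers $0\le i<N$ and $0\le b<L$,

$$\operatorname{sign}\,\omega\big((i+\tfrac12)/2^b\big)=(-1)^{\lfloor i/2^b\rfloor}.\tag{4}$$

These $L$ signs encode the binary digits of $i$.

**Proposition 3.1.** *There is a block norm with at most $G$ extreme points for which the hypotheses of Lemma 3.1 hold with unit weights, $\mu=2L$ and $|X|=N$.*

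*Proof:* Put $H=4(N+1)^2$ and

$$\gamma(z)=\max_{\tau\in S}\big|2\tau z_1+(H-\tau^2)z_2\big| .$$

This is a norm whose unit ball has at most $2N+2$ sides. For $|s|\le N+1$ all numbers $2\tau s+H-\tau^2$ are positive, so

$$\gamma(s,1)=H+s^2-\operatorname{dist}(s,S)^2 .$$

Since $\gamma(s,-1)=\gamma(-s,1)$, we get $\gamma(s,1)-\gamma(s,-1)=\omega(s)$.

Let $X=\{(i,0):i=0,\dots,N-1\}$. The main pairs are $(0,\mp1)$ and $(-1,\mp1)$. At $(i,0)$ their distances are $\gamma(s,\pm1)$, with $s=i$ for the first pair and $s=i+1$ for the second. They tie by (3). The active vectors are unique, and come from $\tau=\pm s+(-1)^s/2$. The gradient of the difference of the two distances is therefore

$$\big(2(-1)^s,\ 2H-2s^2-\tfrac12\big).$$

For $s=i$ and $s=i+1$ the first coordinates have opposite signs and the second coordinates are positive. So the two gradients are independent.

The markers are the pairs $(-\frac12,\mp2^b)$ for $b=0,\dots,L-1$. At $(i,0)$ the difference of their distances is $2^b\omega((i+\frac12)/2^b)$. Property 2 follows from (4). □

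### 3.2 Skewed gauges with two weights

With two nearly equal weights a bisector can be made a staircase. Skewness allows two staircases to interlace.

**Proposition 3.2.** *For each $\nu\ge1$ there is a gauge with at most $G$ extreme points and skewness at most $2\nu$ for which the hypotheses of Lemma 3.1 hold with two weight values, $\mu=4L$ and $|X|\ge N\min\{N,\nu/2\}$.*

*Proof:* Write $\bar z=(z_2,z_1)$ and $\xi(z)=z_1+(z_2-z_1)/\nu$. For $\delta>0$ and $k=0,\dots,N-1$ define

$$\ell_k(z)=z_1+\delta\big(2k\,\xi(z)-\delta k^2z_1\big),$$

$$\gamma(z)=\max\Big\{\max_k\ell_k(z),\ \max_k\ell_k(\bar z),\ -z_1/\nu,\ -z_2/\nu\Big\}.$$

The unit ball has at most $2N+2$ sides, and $\gamma(\bar z)=\gamma(z)$. As $\delta\to0$ the ball tends to the square $[-\nu,1]^2$, whose skewness is $\nu$. So the skewness is at most $2\nu$ for small $\delta$.

Let $p=(1,1-\nu)$, so that $\xi(p)=0$. For $b=0,\dots,L$ put

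$$q_b=\frac{2^b-1}2,\qquad y_b=(q_b,q_b)-\frac{2^b}\delta\,p,\qquad c_b=(q_b,q_b)+\Big(0,\frac{2^b\nu}{2\delta}\Big).$$

Direct substitution gives the following identity of affine functions of $x$, where the error term refers to the coefficients:

$$\ell_k(x-c_b)=x_1-q_b-2^bk+O(\delta).\tag{5}$$

Let $J$ be the set of $(i,j)\in\{0,\dots,N-1\}^2$ with $|i-j|<\nu/2$. Then $|J|\ge N\min\{N,\nu/2\}$. For $(i,j)\in J$, let $z^{ij}$ be the solution $x$ of

$$\ell_i(x-c_0)=0,\qquad\ell_j(\bar x-c_0)=0 .$$

By (5), for small $\delta$ these equations have independent gradients, and $z^{ij}\to(i,j)$ as $\delta\to0$. Let $X$ be the set of these points.

We claim that, for small $\delta$, the only active form at $z=z^{ij}-y_b$ is $\ell_k$ with $k=\lfloor i/2^b\rfloor$. We have $\delta z\to2^bp$, and $p_1$ is strictly larger than $p_2$, $-p_1/\nu$ and $-p_2/\nu$. So only the numbers $\ell_k(z)$ compete for the maximum. For these,

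$$\frac{\ell_k(z)-z_1}\delta\ \longrightarrow\ 2k\big(\xi(i,j)-q_b\big)-2^bk^2 .$$

The limit is largest at the integer nearest to $(\xi(i,j)-q_b)/2^b$. This integer is $k=\lfloor i/2^b\rfloor$, and it is unique, because

$$|\xi(i,j)-q_b-2^bk|\le\frac{|j-i|}\nu+|(i\bmod2^b)-q_b|<\frac12+q_b=\frac{2^b}2 .$$

This proves the claim.

Fix a small $\delta$. For each $b$, place a facility of weight $1$ at $y_b$ and one of weight $1+\eta$ at $(y_b+\eta c_b)/(1+\eta)$. The weighted distance from $x$ to the second one is $\gamma(x-y_b+\eta(x-c_b))$. For small $\eta>0$, the claim shows that both weighted distances are affine near $z^{ij}$, with difference

$$\eta\,\ell_k(x-c_b),\qquad k=\lfloor i/2^b\rfloor .$$

Add also the mirror images of these facilities under $z\mapsto\bar z$. Since $\overline{z^{ij}}=z^{ji}$, their difference near $z^{ij}$ is $\eta\,\ell_{k'}(\bar x-c_b)$ with $k'=\lfloor j/2^b\rfloor$.

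The two pairs with $b=0$ are the main pairs. They have property 1 by the definition of $z^{ij}$. The pairs with $b\ge1$ are the markers. By (5), their differences at $z^{ij}$ have the signs of the non-zero numbers $(i\bmod2^b)-q_b$ and $(j\bmod2^b)-q_b$. These signs encode the binary digits of $i$ and $j$, which gives property 2. □

**Theorem 3.1.** *Let $4\le G\le2^{M/8}$.*

*i) There are a block norm with at most $G$ extreme points and $M$ facilities of unit weight that have $\Omega(M^4G)$ proper ordered regions.*

*ii) For every $\kappa\ge1$ there are a gauge with at most $G$ extreme points and skewness at most $\kappa$, and $M$ facilities with at most two different weights, that have $\Omega(M^4G\min\{G,\kappa\})$ proper ordered regions.*

*Proof:* We have $M\ge16$ and $4L\le M/2$, so Lemma 3.1 applies with $m=\lfloor M/8\rfloor$. Proposition 3.1 gives i), and also ii) for $\kappa<2$. For $\kappa\ge2$ use Proposition 3.2 with $\nu=\kappa/2$. □

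Some upper limit on $G$ is necessary in this theorem, since there are only $M!$ permutations.

## 4 Single facility model

When the $\lambda_i$ are not monotone, Problem (1) need not be convex. One of the methods proposed in [15] is to evaluate $F$ at all intersection points of bisectors and fundamental halflines. Section 2 gives a better bound on the number of these points. We also show how to evaluate $F$ at them without sorting the distances each time.

Let $\mathcal E$ be the list of all edges of all bisectors and all fundamental halflines. It has $O(M^2G)$ members.

**Corollary 4.1.** *The nodes of the bisectors, the existing facilities and the crossings of members of $\mathcal E$ form a finite dominating set for Problem (1) of size $O(M^4G\kappa^*+M^3G^2)$.*

*Proof:* Each of the $MG$ fundamental halflines crosses $O(M^2G)$ members of $\mathcal E$. Together with Proposition 2.3 this gives the size.

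The listed points and the members of $\mathcal E$ form a plane graph. On each of its faces and edges the ranking is constant and all $f_i$ are affine, so $F$ is affine. Since $F\ge0$, we can move from any point of a face to its boundary without increasing $F$. Likewise we can move from any point of an edge to a vertex. □

The algorithm sweeps each member of $\mathcal E$ with a kinetic sorted list [2].

**ALGORITHM 4.1.** *Solving $1/\mathbb R^2/\bullet/\gamma_B/\Sigma_{ord}$*

**Step 1** Compute $\mathcal E$ by inspecting, for each pair of facilities, all $G^2$ pairs of cones. Perform Steps 2 and 3 for each $e\in\mathcal E$.

**Step 2** Parametrize $e$ starting from an endpoint. Compute the breakpoints of $f_1,\dots,f_M$ along $e$ and put them into a priority queue. Sort the facilities by their values at the starting point, breaking ties by slope along $e$. Compute the affine expression of $F$ at the start of $e$.

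**Step 3** Whenever a facility has a larger current slope than its successor in the order, keep in the queue the parameter at which their current affine expressions meet. Process the events in the relative interior of $e$ by increasing parameter, taking breakpoints first in case of ties.

* a) At a breakpoint, update the expression of that $f_i$.
* b) At a meeting, exchange the two facilities.
* c) In both cases, update the expression of $F$ and the affected queue entries.

Record $F$ at each event and at the endpoints of $e$.

**Step 4** Output a recorded point of least value.

**Theorem 4.1.** *For arbitrary $\lambda_1,\dots,\lambda_M\ge0$, Algorithm 4.1 solves Problem (1) with*

$$O\big((M^4G\kappa^*+M^3G^2)\log(MG)\big)$$

*arithmetic operations and comparisons. For block norms, or for equal weights, this is $O(M^3G(M+G)\log(MG))$.*

*Proof:* The proof of Corollary 4.1 shows that some member of $\mathcal E$ contains an optimal solution. (An isolated node can be left along any line in a non-increasing direction or at constant value, since $F$ is affine on the surrounding face and continuous.) On each member the list stays sorted, and $F$ is non-negative and affine between consecutive events. So the output is optimal.

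Step 1 takes $O(M^2G^2)$ operations. Each event changes at most two terms of $F$ and a bounded number of queue entries, so it costs $O(\log(MG))$. On each $e$ there are at most $MG$ breakpoints. Step 2 and the breakpoint events therefore cost $O(M^3G^2\log(MG))$ in total.

It remains to count the exchanges. If $k$ and $l$ are exchanged at a point $z$ of $e$, then $h_{kl}(z)=0$ and $h_{kl}\neq0$ just after $z$. They are exchanged only once at $z$. The point $z$ is either a node of their bisector or a crossing of $e$ with one of its edges.

Fix $k$ and $l$. By Proposition 2.3 there are $O(G\kappa^*)$ such exchanges on all the edges of one bisector together, and $O(G)$ on one fundamental halfline. Summing over the bisectors, the halflines and the pairs $k,l$ gives $O(M^4G\kappa^*+M^3G^2)$ exchanges. □

## 5 Extensions

### 5.1 Higher dimensions

Now let $B$ be a polytope in $\mathbb R^n$ with at most $G$ **facets**, and let $\Gamma_g$ be the cones spanned by its facets. The remaining definitions are unchanged. Theorem 2.1 might suggest that norms save a factor $G$ in every dimension. We show that this happens in the plane but not for $n\geq 3$.

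**Theorem 5.1.** *Fix $n\ge3$. For any such gauge and any weights there are $O(M^{2n}G^n)$ rankings. If $8n\le G\le2^{M/(4n)}$, there are a norm with at most $G$ facets and $M$ facilities of unit weight that have $\Omega(M^{2n}G^n)$ proper ordered regions. The constants depend only on $n$.*

*Proof:* *Upper bound.* For a fixed set of at most $2n$ facilities, call a full-dimensional set $\bigcap_i(a_i+\Gamma_{g_i})$ a piece. There are $O(G^n)$ pieces. This is known (see [10] for sharp counts), and a short proof follows.

Choose an interior point of each piece, and let $Q_{i,g}$ be the convex hull of the chosen points in $a_i+\Gamma_g$. For fixed $i$ these sets are disjoint. So a piece is determined by the lexicographically least point $v$ of $\bigcap_iQ_{i,g_i}$. Apply Helly's theorem to the sets $Q_{i,g_i}$ and the convex set of points lexicographically smaller than $v$. It shows that $v$ is the least point of the intersection of at most $n$ of the sets $Q_{i,g}$. This leaves $O(G^n)$ possibilities.

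We now perturb the levels, as is usual in counting sign conditions [14]. Take one point for each ranking, and a cube $Q$ containing these points. For $i<j$ choose $\varepsilon_{ij}>0$ smaller than all non-zero values of $|h_{ij}|$ at these points. Choose them so that no point satisfies more than $n$ of the equations $|h_{ij}|=\varepsilon_{ij}$. This is possible because a piecewise affine image of $\mathbb R^n$ in $\mathbb R^{n+1}$ has measure zero.

For a ranking $s=(s_{ij})$, let $v$ be the lexicographically least point of the non-empty compact set

$$P_s=\{x\in Q:\ s_{ij}h_{ij}(x)\ge\varepsilon_{ij}\text{ if }s_{ij}\ne0,\ \ |h_{ij}(x)|\le\varepsilon_{ij}\text{ if }s_{ij}=0\}.$$

At most $n$ equations $h_{ij}=\pm\varepsilon_{ij}$ hold at $v$. Let $P$ be a piece for the facilities in these equations that contains $v$, or the whole space if there are no equations. The solutions of the equations in $Q\cap P$ form a convex set, which lies in $P_s$ near $v$. Hence $v$ is the least point of this convex set.

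There are $O(M^{2n})$ choices of equations and $O(G^n)$ choices of $P$. Each $v$ belongs to at most $2^n$ sets $P_s$. This proves the upper bound.

*Lower bound.* Let $N=2^L$ be the largest power of two with $4n(N+1)\le G$, so that $N\ge G/(12n)$. Define $S$, $T$ and $\omega$ as in Section 3.1, and put $\chi=\pm1$ on $\pm S$. Read coordinate indices modulo $n$, and note that $r,r+1,r+2$ are distinct. Let

$$\ell_{r,\tau}(z)=z_r+\delta\big(2\tau z_{r+1}-\delta\tau^2z_r+2\delta\chi(\tau)z_{r+2}\big),\qquad\gamma(z)=\max_{1\le r\le n,\ \tau\in T}|\ell_{r,\tau}(z)| .$$

For small $\delta$ this is a norm close to the maximum norm, with at most $4n(N+1)$ facets.

Let $e_1,\dots,e_n$ be the standard basis. For $\beta>0$ and $c\in\mathbb R$, the pair of type $(r,\beta,c)$ consists of the points

$$a^\pm=c\,e_{r+1}-\frac\beta\delta\Big(e_r\pm\frac12e_{r+2}\Big).$$

Let $x$ range over a bounded set and put $z=x-a^\pm$. As $\delta\to0$ we have $\delta z\to\beta(e_r\pm\frac12e_{r+2})$. So for small $\delta$ only the forms $+\ell_{r,\tau}$ with this $r$ can be active at $z$. With $s=(x_{r+1}-c)/\beta$,

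$$\frac{\ell_{r,\tau}(z)-z_r}\delta\ \longrightarrow\ \beta\big(s^2-(s-\tau)^2\pm\chi(\tau)\big).$$

If $|s|\le N$, then $\operatorname{dist}(s,\pm S)\le1$, and the limit is maximized exactly at the points of $\pm S$ nearest to $s$. The coordinate $z_r$ is the same for both signs. Hence

$$\frac{\gamma(x-a^+)-\gamma(x-a^-)}\delta\ \longrightarrow\ \beta\,\omega(s)\tag{6}$$

uniformly for these $x$.

The main pairs are those of type $(r,1,0)$ for $r=1,\dots,n$. Near a point $i\in\{0,\dots,N-1\}^n$ their maximizers $\tau$ are unique. For small $\delta$ their distances are therefore affine in a fixed neighbourhood of $i$. By (3) and (6), the scaled differences tend to $\pm2(x_{r+1}-i_{r+1})$. So they have independent gradients and a common zero $z^i$, which tends to $i$. Let $X$ be the set of these $N^n$ points.

The markers are the pairs of type $(r,2^b,-\frac12)$ for $1\le r\le n$ and $0\le b<L$. By (4) and (6), their signs at $z^i$ encode the binary digits of all coordinates of $i$. There are $2nL\le M/2$ markers, and Lemma 3.1 with $m=\lfloor M/(4n)\rfloor$ completes the proof. □

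### 5.2 Conclusions

For $4\le G\le2^{M/8}$ we have determined the worst-case number of planar ordered regions, up to an absolute constant, as a function of the number of facilities, the number of fundamental directions and the skewness. The dependence on $G$ is linear for block norms and for equal weights. It becomes quadratic only when unequal weights are combined with a strongly skewed gauge.

Three questions remain open here. First, we do not know whether the term $M^3G^2$ can be removed from the running time in Theorem 4.1. Second, our lower bounds use specially constructed unit balls, and do not give the order for a prescribed family such as the regular polygons. Third, Theorem 5.1 counts facets, and the corresponding question for unit balls with a given number of extreme points in $\mathbb R^n$ is not settled by it.
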